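\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{xspace}

\newcommand{\regular}{\mbox{\sc Regular}\xspace}
\newcommand{\CFG}{\mbox{\sc Grammar}\xspace}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\hole}{\mathord{?}}
\newcommand{\push}{\mathit{push}}
\newcommand{\pop}{\mathit{pop}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\rA}{\mathtt{A}}
\newcommand{\rU}{\mathtt{U}}
\newcommand{\rC}{\mathtt{C}}
\newcommand{\rG}{\mathtt{G}}

\begin{document}

\title{Two Kinds of Brackets Give a Hardest\\ Global Grammar Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We show that membership in any fixed context-free language reduces in linear time to the following problem: given a string with holes over two kinds of brackets, put one bracket in each hole so that the string is balanced. Detecting disentailment for this one \CFG constraint is therefore as hard as for any fixed context-free grammar. We derive a dichotomy for the grammars that match opening to closing brackets by a fixed relation: each has a linear time propagator or is as hard as general parsing. For arbitrary deterministic grammars, no algorithm can tell these two cases apart, unless all context-free languages can be recognized in linear time. Finally, the same construction reduces context-free recognition in linear time to Dyck edit distance with two kinds of brackets, and to RNA folding over four letters.
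\end{abstract}

\section{Introduction}

Rules on a sequence of decisions, such as the shifts of an employee, are conveniently written as a formal language. The \regular constraint~\cite{pesant} does this with a finite automaton and has a linear time propagator. The \CFG constraint~\cite{qw,sellmann} uses a context-free grammar, and its standard propagators are cubic. Katsirelos, Maneth, Narodytska and Walsh~\cite{kmnw} asked which restricted grammars are cheaper. They gave a quadratic propagator for linear grammars and reduced disentailment to parsing. They also showed that determinism does not help: every grammar can be turned into a simple grammar whose constraint is as hard as parsing the original. That simple grammar, however, is the original one with its productions written into the terminals. The result shows that some deterministic languages are hard. It leaves open whether the familiar ones are.

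In this paper we show that the full difficulty of context-free parsing is already present in balanced strings over two kinds of brackets. For every context-free language, we replace each input letter by a fixed string of brackets and holes, and add a fixed prefix and suffix. The holes can be filled to give a balanced string exactly when the input is in the language. Thus an $O(n^c)$ algorithm for filling the holes would recognize every context-free language, and detect disentailment for every fixed grammar, in $O(n^c)$ time. We use this to classify all grammars that match opening to closing brackets by a fixed relation. We also show that the classification has no effective extension to all deterministic grammars, unless all context-free languages can be recognized in linear time.

Our other main contribution concerns Dyck edit distance and RNA folding. Abboud, Backurs and Vassilevska Williams~\cite{abv} reduced clique detection to context-free recognition, and separately to these two problems. Chang~\cite{chang} lowered the alphabet sizes to ten for Dyck edit distance and four for RNA folding. The resulting lower bounds rest on the $k$-Clique hypothesis, whose refutation has recently been reported (see the account in~\cite{refut}). We give linear time reductions from context-free recognition itself, with four letters in both cases. Any algorithm for either problem with a smaller exponent than Valiant's parser~\cite{valiant} would therefore improve that parser for every fixed grammar, whatever the complexity of clique detection. To our knowledge, no such reduction was known for any fixed alphabet.

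The closest earlier results are representation theorems for context-free languages. Shamir's theorem~\cite{shamir} and Greibach's hardest language~\cite{hardest} reduce parsing to choosing one \emph{string} of brackets from each of a sequence of sets; see~\cite{nnt} for a recent use. Okhotin's form of the Chomsky--Sch\"utzenberger theorem~\cite{okhotin} chooses single brackets, but intersects with a regular language. Both supply a mechanism that coordinates neighbouring choices. The domains of a constraint are independent, so we must obtain this coordination from the nesting alone. Safiullin's theorem that Lambek grammars need only one type per letter~\cite{safiullin} is similar in spirit, but uses a richer calculus.

\section{Background}

We write a context-free grammar as $G=\st{N,T,P,S}$, its language as $L(G)$, and the total length of its productions as $|G|$. Grammars are fixed, and running times are measured in the length $n$ of the input. By parsing we mean testing membership. We ignore the empty string $\varepsilon$ in the language being parsed.

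The constraint $\CFG([X_1,\ldots,X_n],G)$ holds iff the values of $X_1,\ldots,X_n$ spell a string of $L(G)$. It is \emph{disentailed} if it has no solution within the domains $D(X_i)$. A \emph{domain consistency} propagator removes all values that occur in no solution. For every fixed grammar, testing for a solution reduces in linear time to membership in a fixed context-free language~\cite[Theorem~2]{kmnw}.

\begin{definition}
A \CFG constraint is \emph{parsing-complete} if membership in every context-free language reduces in linear time to testing whether the constraint has a solution.
\end{definition}

Every context-free language without $\varepsilon$ has a grammar in \emph{double Greibach form}, in which each right-hand side begins and ends with a terminal~\cite{engelfriet,rosenkrantz}. Replace each terminal $b$ that does not begin a right-hand side by a new non-terminal whose only production derives $b$. Call a non-terminal a \emph{leaf} if all its right-hand sides are single terminals. The grammar now has the following property.
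\begin{quote}
$(*)$ Every production has the form $A\to aB_1\cdots B_k$ with $a\in T$, $k\geq 0$ and $B_i\in N$. If $k\geq1$, then $B_k$ is a leaf.
\end{quote}

Each \emph{kind} of bracket has an \emph{opener} $e$ and a \emph{closer} $\bar e$. We read a string of brackets from left to right with a stack, whose top we write on the right. An opener is pushed. A closer $\bar e$ pops $e$, and fails if $e$ is not on top. The string is \emph{balanced} if it leads from the empty stack to the empty stack. Inserting or deleting a factor $e\bar e$ does not affect this. We say that one string \emph{acts as} another if such deletions turn the first into the second. The set of balanced strings over $x,\bar x,y,\bar y$ is denoted $\mathcal D_2$.

A \emph{partial string} may also contain holes, written $\hole$. A \emph{completion} replaces each hole by one letter. Two pairs of positions $(i,j)$ and $(i',j')$ \emph{cross} if $i<i'<j<j'$.

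\section{Optional Brackets}

In this section we reduce parsing to a problem in which some brackets may be skipped. All later results follow from this reduction.

We divide the kinds into \emph{debts} and \emph{tokens}. Openers of debts and closers of tokens are \emph{required}. Closers of debts and openers of tokens are \emph{optional}. A \emph{run} on a string reads it from the empty stack to the empty stack, and may skip any optional letters.

Let $G$ satisfy $(*)$. The debts are the non-terminals and the productions of $G$. There are three tokens. The token $t$ covers each non-terminal on the stack, $r$ means that we are ready to apply a production, and $f$ means that one has been applied. For a production $p=(A\to aB_1\cdots B_k)$, define the \emph{gadget}
\[
g_p\;=\;\underbrace{p\;t\;r\;\bar p\;\bar r\;\bar t\;\bar A}_{\text{head}}\;\;
\underbrace{B_k\,t\cdots B_1\,t\;f\;\bar B_1\cdots\bar B_k}_{\text{body}}\;\;\bar p .
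\]
If $k=0$, the body is just $f$. For a terminal $a$, let $p_1,\ldots,p_m$ be the productions whose right-hand side begins with $a$. The \emph{block} of $a$ is
\[
b(a)=g_{p_1}\cdots g_{p_m}\,\bar f\,r .
\]
For a string $s=s_1\cdots s_n$ we put
\[
W(s)=S\,t\,r\;\,b(s_1)\cdots b(s_n)\;\,\bar r .
\]
This string has length $O(|G|n)$ and uses $O(|G|)$ kinds.

We first list what the parts of a gadget can do.

\begin{lemma}\label{l:effects}
In a run, the net effect of the head of $g_p$ is one of the following:
\begin{quote}
(a) push $p$;\qquad (b) pop $r$ and then $t$;\qquad (c) pop $r$, then $t$, then $A$.
\end{quote}
A body never pops a letter that was pushed before that body.
\end{lemma}
\begin{proof}
The head must push $p$. If it uses $\bar p$, then it has skipped $t$ and $r$, and $\bar p$ pops this same $p$. The required letters $\bar r\,\bar t$ then act on the older stack, and $\bar A$ may follow. This gives (b) or (c). If it skips $\bar p$, then $\bar r\,\bar t$ can succeed only if both $t$ and $r$ were pushed. Now $p$ is on top, so $\bar A$ is skipped. This gives (a).

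A body pushes at least $k$ letters before its first closer, and has only $k$ closers.
\qed
\end{proof}

Two further facts can be read off from the order of the letters.
\begin{description}
\item[(F1)] Each $t$ follows a required opener, and can only be pushed directly onto that opener. The $t$ of a head does not outlive the head. Any other $t$ on the stack therefore lies directly on the non-terminal that precedes it in $W(s)$.
\item[(F2)] For $i<k$, a body pushes $B_i$ onto $t$ or onto $B_{i+1}$. A non-terminal that lies directly on a production is therefore the first letter of its body, and so is a leaf.
\end{description}
In a run on a factor of $W(s)$, both facts apply to the letters of every gadget that starts in that factor.

Effect (a) is meant for a gadget that is not used, and whose last letter removes $p$ again. The danger is that a run leaves $p$ on the stack, starts an unrelated derivation above it, and removes it in a later copy of $g_p$. Property $(*)$ prevents this.

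\begin{lemma}\label{l:local}
In a run on any factor of $W(s)$, every production that is pushed is popped within the same gadget.
\end{lemma}
\begin{proof}
Suppose that an occurrence of $p=(A\to a\alpha)$ is pushed by a gadget $g$ and popped by a later gadget $g'$. We first prove a claim.
\begin{quote}
If this occurrence is on top of the stack just after the head of a gadget $g_q$ later than $g$, then the left-hand side of $q$ lay directly on it, and is a leaf.
\end{quote}
Effect (a) would leave a newer letter on top. By (F1), effect (b) would leave a non-terminal on top. So the head has effect (c), and the claim follows from (F2).

The closer $\bar p$ in a head can only pop the $p$ of that head. Hence our occurrence is popped by the last letter of $g'$. The body of $g'$ pops nothing older than itself, so our occurrence is on top just after the head of $g'$. By the claim, an occurrence of $A$ lay directly on it, and $A$ is a leaf. Thus $\alpha$ is empty and $g$ pushes no non-terminal.

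This occurrence of $A$ was therefore pushed by a gadget $g_q$ later than $g$. By (F2) it is the first letter of the body, so our $p$ was on top just after the head of $g_q$. By the claim, the left-hand side of $q$ is a leaf. But then the body of $g_q$ contains no non-terminal, which is a contradiction.
\qed
\end{proof}

\begin{theorem}\label{t:optional}
Let $G$ satisfy $(*)$. Then $s\in L(G)$ iff $W(s)$ has a run.
\end{theorem}
\begin{proof}
The idea is that the stack holds the pending non-terminals of a leftmost derivation, and that each block applies exactly one production. For $\gamma=C_1\cdots C_m\in N^*$, write $\st\gamma=C_m\,t\cdots C_1\,t$.

($\Rightarrow$) Take a leftmost derivation of $s$, with sentential forms $s_1\cdots s_i\gamma_i$ for $0\leq i\leq n$. We arrange that the stack after $i$ blocks is $\st{\gamma_i}r$. The prefix $S\,t\,r$ achieves this for $i=0$. In block $i$, the gadget of the $i$-th production of the derivation takes effect (c), pushes all openers of its body, and skips its remaining closers. Every other gadget takes effect (a), skips the tokens of its body, and uses all its remaining closers. These gadgets leave the stack unchanged. The letters $\bar f\,r$ then turn $\st{\gamma_i}f$ into $\st{\gamma_i}r$. Since $\gamma_n=\varepsilon$, the final $\bar r$ empties the stack.

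($\Leftarrow$) Take a run. Call an occurrence of a non-terminal \emph{lasting} if it is the initial $S$ or is still on the stack at the end of its gadget. By Lemma~\ref{l:effects}, it can only be popped by effect (c), immediately after a $t$ that lies directly on it. By (F1), that $t$ must be the one that follows it in $W(s)$.

This has two consequences. First, the $t$ after a lasting non-terminal is never skipped. The net effect of a body is therefore to push either $\st{B_1\cdots B_k}f$, or $\st\beta$ for a suffix $\beta$ of $B_1\cdots B_k$. Second, effect (b) never occurs, since it would uncover a lasting non-terminal that could never be popped.

By Lemma~\ref{l:local}, a gadget with effect (a) leaves the stack unchanged. We say that a gadget with effect (c) \emph{fires}. It skips its last letter, because by Lemma~\ref{l:local} there is no production on the stack.

We show by induction that the stack after $i$ blocks is $\st\gamma$ or $\st\gamma r$ for some $\gamma$ with $S\Rightarrow_G^*s_1\cdots s_i\gamma$. This holds for $i=0$. Consider block $i+1$. A gadget that fires needs $r$ on top and does not leave $r$ on top, so at most one gadget fires. The required letter $\bar f$ needs $f$ on top, so exactly one fires, and it pushes $\st{B_1\cdots B_k}f$. Hence $\gamma=A\gamma'$ for a production $A\to s_{i+1}B_1\cdots B_k$. After the block, the stack is $\st{B_1\cdots B_k\gamma'}$, possibly followed by $r$. This completes the induction.

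The stack is empty after the final $\bar r$. So $\gamma=\varepsilon$ when $i=n$, and $s\in L(G)$.
\qed
\end{proof}

\section{Bracket Grammars}

We now express optional brackets of many kinds by holes among brackets of two kinds. Give $x$ and $\bar y$ \emph{charge} $+1$, and give $\bar x$ and $y$ charge $-1$. The charge of a string is the sum over its letters. Every balanced string has charge $0$.

\begin{theorem}\label{t:main}
For every context-free language $L\subseteq T^+$ there are partial strings $u$, $v$ and $h(a)$, $a\in T$, over $\{x,\bar x,y,\bar y\}$ such that $s=s_1\cdots s_n$ is in $L$ iff
\[
Z(s)=u\,h(s_1)\cdots h(s_n)\,v
\]
has a balanced completion. A completion of $Z(s)$ has charge $0$ iff every hole receives $x$ or $\bar y$. Given a grammar $G$ for $L$ that satisfies $(*)$, one can construct $Z(s)$ in $O(|G|^2n)$ time.
\end{theorem}
\begin{proof}
Number the kinds used in the previous section $1,2,\ldots$, and let
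\[
\push_i=y^ix^i,\qquad \pop_i=\bar x^i\bar y^i,\qquad \opt_i=y^i\,\hole^i\,\pop_i .
\]
We obtain $Z(s)$ from $W(s)$ by replacing each letter of kind $i$ as follows.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
 & required & optional\\
\hline
opener & $\push_i$ & $\push_i\,\opt_i$\\
closer & $\pop_i$ & $\opt_i$\\
\hline
\end{tabular}
\end{center}
This gives the stated form and time bound.

If $Z(s)$ has $m$ holes, its other letters have total charge $-m$. A completion thus has charge $0$ iff all holes receive letters of charge $+1$. In particular, a balanced completion fills holes only with $x$ and $\bar y$.

Represent a stack of kinds $j_1\cdots j_d$ by $\push_{j_1}\cdots\push_{j_d}$. On such a stack, $\pop_i$ succeeds iff $d\geq1$ and $j_d=i$, and then it removes $\push_{j_d}$.

Now consider $\opt_i$. As $\bar y$ cannot follow $x$, its holes must be filled by $\bar y^{\,i-j}x^j$ for some $0\leq j\leq i$. The result acts as $y^jx^j\,\pop_i$. For $j=i$ this does nothing, for $j=0$ it is $\pop_i$, and for every other $j$ it fails. So $\opt_i$ offers exactly the two choices of an optional closer. It follows that $\push_i\,\opt_i$ offers exactly the two choices of an optional opener.

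Balanced completions of $Z(s)$ therefore correspond to runs on $W(s)$, and Theorem~\ref{t:optional} applies.
\qed
\end{proof}

Holes are just unassigned variables. Together with the reduction from disentailment to parsing in~\cite{kmnw}, this gives the following.

\begin{corollary}
The \CFG constraint for $\mathcal D_2$ is parsing-complete. For every $c\geq1$, the following statements are equivalent.
\begin{enumerate}
\item Every context-free language can be recognized in $O(n^c)$ time.
\item For every fixed context-free grammar, disentailment can be detected in $O(n^c)$ time.
\item For $\mathcal D_2$, disentailment can be detected in $O(n^c)$ time when each variable is either assigned or has all four values.
\end{enumerate}
\end{corollary}

The charge also lets us treat any rule for matching brackets. Let $O$ and $C$ be disjoint finite sets, and let $R\subseteq O\times C$ be a relation in which every letter of $O\cup C$ occurs. The \emph{bracket grammar} $G_R$ has the productions $S\to\varepsilon$ and $S\to aSbS$ for all $(a,b)\in R$.

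\begin{theorem}\label{t:dichotomy}
If $R=O\times C$, then $\CFG([X_1,\ldots,X_n],G_R)$ has a domain consistency propagator that runs in $O(n)$ time. Otherwise the constraint is parsing-complete.
\end{theorem}
\begin{proof}
Let $R=O\times C$. Then only the height of the stack matters. Let $F_i$ be the set of heights that $X_1,\ldots,X_i$ can reach from height $0$. Let $E_i$ be the set of heights from which $X_{i+1},\ldots,X_n$ can reach height $0$. In both cases the height must never be negative. Each set is empty or has the form $\{l,l+2,\ldots,l'\}$, since this form is preserved when we shift by $+1$, by $-1$ or by both, and discard $-1$. All endpoints can thus be computed in $O(n)$ time. An opener in $D(X_i)$ has a support iff $F_{i-1}+1$ meets $E_i$, and a closer has a support iff $F_{i-1}-1$ meets $E_i$.

Otherwise, choose a pair in $(O\times C)\setminus R$ and name it $(x,\bar y)$. Choose $\bar x$ and $y$ with $(x,\bar x),(y,\bar y)\in R$. These four letters are distinct. Take $Z(s)$ and give each hole the domain $\{x,\bar y\}$, so that every assignment has charge $0$. A derivation in $G_R$ splits the string into pairs from $R$. The pairs $(x,\bar x)$ and $(y,\bar y)$ have charge $0$. The only other pair that might be available is $(y,\bar x)$, which has charge $-2$ and so cannot be used. An assignment is therefore in $L(G_R)$ iff it is in $\mathcal D_2$, and Theorem~\ref{t:main} applies.
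\qed
\end{proof}

\section{Deterministic Context-Free Grammars}

One would like a test such as that of Theorem~\ref{t:dichotomy} for all deterministic grammars. We show that the easy and the hard case cannot be separated effectively. In the style of Greibach's undecidability theorem~\cite{undec}, we take a union with a set of trivial solutions. We use standard facts about deterministic context-free languages: membership takes linear time, the class is effectively closed under union with regular languages, and disjointness is undecidable (see~\cite{gg,hu}).

\begin{theorem}\label{t:undec}
From deterministic push-down automata for languages $K_1$ and $K_2$, one can construct a deterministic push-down automaton for a language $L$ with the following properties. If $K_1\cap K_2=\emptyset$, then the \CFG constraint for $L$ has an $O(n)$ time domain consistency propagator. Otherwise it is parsing-complete.
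\end{theorem}
\begin{proof}
Assume that $K_1$ and $K_2$ use neither the four brackets nor $\#$. Let $L'$ consist of the strings obtained from a string of $\mathcal D_2$ by inserting a string of $K_1\#$ after each $x$, and a string of $K_2\#$ after each $\bar y$. This language is deterministic: we run the automaton for $K_i$ above a marker on the stack, and clear that part of the stack at $\#$.

Let $\mu$ map $\bar y$ to $x$ and fix all other letters. Let $J$ be the regular set of strings $w$ with $\mu(w_{2i-1})\neq\mu(w_{2i})$ for some $i$. We define the deterministic language
\[
L=J\;\cup\;\{w_1w_1w_2w_2\cdots w_mw_m\mid w_1\cdots w_m\in L'\}.
\]

Suppose $z\in K_1\cap K_2$. In $Z(s)$, give each hole the domain $\{x,\bar y\}$, and insert $z\#$ after each $x$, each $\bar y$ and each hole. Then replace each position by two variables with the domain of that position. No assignment is in $J$, so there is a solution iff $Z(s)$ has a balanced completion. The constraint is parsing-complete.

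Now suppose $K_1\cap K_2=\emptyset$, and assume that no domain is empty. There are two cases. In the first, $\mu$ is not constant on some set $D(X_{2i-1})\cup D(X_{2i})$. Then there are solutions in $J$, and they support every value of all other variables. In the second case, no assignment is in $J$. A solution must then be the doubling of a string of $L'$ whose image under $\mu$ is known. This image determines the string, because the factor between an $x$ and the next $\#$ belongs to at most one of $K_1$ and $K_2$. We construct and test the only candidate in linear time.

This gives a linear time test for a solution, and it enforces domain consistency in the second case. In the first case, we repeat the test for each of the constantly many values of $X_{2i-1}$ and $X_{2i}$.
\qed
\end{proof}

\begin{corollary}
Let $c\geq1$, and suppose that some context-free language cannot be recognized in $O(n^c)$ time. Then it is undecidable whether the \CFG constraint for a given deterministic context-free language has an $O(n^c)$ time disentailment test. The same holds for domain consistency.
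\end{corollary}

\section{Edit Distance and RNA Folding}

Finally, we turn to two problems whose input has no holes. The \emph{Dyck edit distance} of a string over $\{x,\bar x,y,\bar y\}$ is the least number of insertions, deletions and substitutions of single letters that turn it into a string of $\mathcal D_2$. It is a natural measure of violation for a soft version of the constraint.

\begin{theorem}\label{t:edit}
Membership in any fixed context-free language reduces in linear time to deciding whether the Dyck edit distance of a string over two kinds of brackets is at most a given number. The same holds if only insertions and deletions are allowed.
\end{theorem}
\begin{proof}
The idea is to replace each hole by a mismatch that must be repaired where it stands. Let $Z(s)$ have $m$ holes. We replace each hole by $x\bar y$ if substitutions are forbidden, and by $x\bar y\bar y$ if they are allowed. We show that $Z(s)$ has a balanced completion iff the new string has distance at most $m$.

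($\Rightarrow$) Each hole receives $x$ or $\bar y$. One deletion turns $x\bar y$ into either letter. One substitution turns $x\bar y\bar y$ into $xy\bar y$, which acts as $x$, or into $x\bar x\bar y$, which acts as $\bar y$.

($\Leftarrow$) A balanced string has no factor $x\bar y$. Each of the $m$ disjoint factors $x\bar y$ that we introduced thus needs an operation on one of its letters, or an insertion between them. So each receives exactly one operation, and there are no other operations.

Without substitutions, the possible results are $x$, $\bar y$, $x\bar x\bar y$ and $xy\bar y$. Each acts as $x$ or $\bar y$, which gives a balanced completion.

With substitutions, the string has charge $2m$. An operation lowers the charge by at most $2$, so every operation must lower it by exactly $2$. It must therefore substitute $\bar x$ or $y$ for one of the first two letters of $x\bar y\bar y$. The possible results are $y\bar y\bar y$ and $x\bar x\bar y$, which act as $\bar y$, the string $xy\bar y$, which acts as $x$, and the string $\bar x\bar y\bar y$. Replace the first three by the letters they act as.

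It remains to remove the results $\bar x\bar y\bar y$. Take the leftmost one. It fills a hole of some factor $y^i\hole^i$, and it needs $x$ on top of the stack. The earlier holes of this factor are filled by $\bar y^{\,l}x^j$ with $l+j<i$. If $j=0$, then $y$ is on top, so $j\geq1$. Since $x\,\bar x\bar y\bar y$ acts as $\bar y\bar y$, we can fill both this hole and the previous one with $\bar y$, and the string stays balanced. Repeating this step gives a balanced completion.
\qed
\end{proof}

In \emph{RNA folding}~\cite{nussinov} we are given a string over $\{\rA,\rU,\rC,\rG\}$. We seek the largest number of disjoint, non-crossing pairs of positions, each joining $\rA$ with $\rU$ or $\rC$ with $\rG$. The two letters of a pair may come in either order. We first show that this freedom is of no use in $W(s)$.

A \emph{pairing} of a string of brackets is a set of disjoint, non-crossing pairs of positions, each joining an opener and a closer of the same kind. A pair is \emph{reversed} if the closer comes first. A string has a run iff it has a pairing that covers all required letters and has no reversed pair.

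\begin{lemma}\label{l:reversed}
A pairing of $W(s)$ that covers all required letters has no reversed pair.
\end{lemma}
\begin{proof}
Suppose otherwise. Take a reversed pair $(i,j)$ with $j-i$ minimal, and let $F$ be the factor strictly between $i$ and $j$. The required letters of $F$ are paired within $F$, and no pair there is reversed. So $F$ has a run. In particular, $F$ does not begin with a required closer, and every required opener in $F$ has a closer somewhere after it in $F$.

This excludes most possibilities. Position $i$ is not an $\bar r$ or the $\bar p$ of a head, as a required closer would follow. Position $j$ is not a $t$, and it is not an opener of a body other than the first, as $F$ would end with a required opener followed only by openers. Two cases remain.
\begin{enumerate}
\item Position $i$ is the last letter of a gadget $g_p$, and $j$ is the first letter of a later copy of $g_p$.
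\item Position $j$ is the first letter of a body. The kind of the pair is then $f$ or a leaf.
\end{enumerate}
Thus position $i$ is the last letter of a gadget, an $\bar f$, a closer of a body, or the letter $\bar A$ of a head where $A$ is a leaf. In the last situation the body that follows is just $f$. Hence every $t$ in $F$ belongs to a gadget that starts in $F$.

We claim that, in the run on $F$, every head contained in $F$ has effect (a). Otherwise, take the first head that does not. It pops a $t$ pushed by the body of an earlier gadget that starts in $F$. That gadget had effect (a), so its production lies below this $t$ and outlives the gadget. This contradicts Lemma~\ref{l:local}.

In case 1, the two copies of $g_p$ lie in different blocks, so $F$ contains an $\bar f$. This letter pops an $f$ pushed by a gadget contained in $F$. The production of that gadget lies below the $f$, again contradicting Lemma~\ref{l:local}.

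In case 2, consider the head just before $j$, which belongs to some production $A\to aB_1\cdots B_k$. If $k=0$, the kind of the pair is $f$. If $k\geq1$, it is the leaf $B_k$, whereas $A$ is not a leaf. Either way, position $i$ is not in this head. So $F$ ends with the whole head, and its effect (a) leaves the stack non-empty. This is a contradiction.
\qed
\end{proof}

\begin{theorem}\label{t:rna}
Membership in any fixed context-free language reduces in linear time to RNA folding over $\{\rA,\rU,\rC,\rG\}$. It suffices to decide whether there is a folding that pairs every letter other than $\rA$.
\end{theorem}
\begin{proof}
We use the classical embedding of a free group into the free group on two generators. In $W(s)$, replace each optional letter of kind $i$ by $\rC^i\rA\rG^i$, and each required letter of kind $i$ by $\rC^i\rU\rG^i$. Let $M$ be the total number of occurrences of $\rU$ and $\rC$. No folding has more than $M$ pairs. As $\rC$ and $\rG$ occur equally often, a folding has $M$ pairs iff it pairs every letter other than $\rA$. We show that $s\in L(G)$ iff there is such a folding.

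($\Rightarrow$) Take the pairing given by a run on $W(s)$. Each pair joins a required and an optional letter of the same kind. We pair their images as mirror images: the $l$-th letter from the left of one with the $l$-th letter from the right of the other. For a skipped letter, we pair $\rC^i$ with $\rG^i$ around the $\rA$. These pairs do not cross, and only letters $\rA$ remain unpaired.

($\Leftarrow$) Consider a pair that joins $\rA$ with $\rU$. All letters $\rC$ and $\rG$ between its ends are paired with each other, so there are equally many of each. In the prefix that ends at the middle letter of an image of kind $i$, the number of letters $\rC$ exceeds the number of letters $\rG$ by exactly $i$. The two ends therefore come from letters of the same kind, one optional and one required. So the pairs that join $\rA$ with $\rU$ give a pairing of $W(s)$ that covers all required letters. By Lemma~\ref{l:reversed}, $W(s)$ has a run, and by Theorem~\ref{t:optional}, $s\in L(G)$.
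\qed
\end{proof}

\begin{corollary}
Let $c\geq1$. Suppose that Dyck edit distance with two kinds of brackets, or RNA folding over four letters, can be solved in $O(n^c)$ time. Then for every fixed context-free grammar, parsing and detecting disentailment take $O(n^c)$ time.
\end{corollary}

\section{Conclusions}

A \CFG constraint does not need a complicated grammar to be hard. One kind of bracket can be propagated in linear time, while two kinds make disentailment as hard as parsing any fixed context-free grammar. The same construction places context-free recognition below Dyck edit distance and RNA folding, each over four letters. These results are reductions, and they prove no unconditional superlinear lower bound. We have not shown that the two optimization problems, or domain consistency, are as easy as parsing. We also leave open whether the dichotomy for bracket grammars extends to an effective classification of simple grammars.

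\begin{thebibliography}{99}

\bibitem{abv}
A.~Abboud, A.~Backurs, and V.~Vassilevska Williams.
\newblock If the current clique algorithms are optimal, so is Valiant's parser.
\newblock {\em SIAM J. Comput.}, 47:2527--2555, 2018.

\bibitem{chang}
Y.-J. Chang.
\newblock Hardness of RNA folding problem with four symbols.
\newblock {\em Theor. Comput. Sci.}, 757:11--26, 2019.

\bibitem{engelfriet}
J.~Engelfriet.
\newblock An elementary proof of double Greibach normal form.
\newblock {\em Inf. Process. Lett.}, 44:291--293, 1992.

\bibitem{gg}
S.~Ginsburg and S.~A. Greibach.
\newblock Deterministic context free languages.
\newblock {\em Inf. Control}, 9:620--648, 1966.

\bibitem{undec}
S.~A. Greibach.
\newblock A note on undecidable properties of formal languages.
\newblock {\em Math. Systems Theory}, 2:1--6, 1968.

\bibitem{hardest}
S.~A. Greibach.
\newblock The hardest context-free language.
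\newblock {\em SIAM J. Comput.}, 2:304--310, 1973.

\bibitem{hu}
J.~E. Hopcroft and J.~D. Ullman.
\newblock {\em Introduction to Automata Theory, Languages, and Computation}.
\newblock Addison-Wesley, 1979.

\bibitem{kmnw}
G.~Katsirelos, S.~Maneth, N.~Narodytska, and T.~Walsh.
\newblock Restricted global grammar constraints.
\newblock In {\em CP}, 2009. arXiv:0906.5233.

\bibitem{nnt}
T.~Nogami, Y.~Nakamura, and T.~Terauchi.
\newblock Hardness of regular expression matching with extensions.
\newblock arXiv:2601.03020, 2026.

\bibitem{nussinov}
R.~Nussinov and A.~B. Jacobson.
\newblock Fast algorithm for predicting the secondary structure of single-stranded RNA.
\newblock {\em Proc. Natl. Acad. Sci. USA}, 77:6309--6313, 1980.

\bibitem{okhotin}
A.~Okhotin.
\newblock Non-erasing variants of the Chomsky--Sch\"utzenberger theorem.
\newblock In {\em DLT}, pages 121--129, 2012.

\bibitem{pesant}
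G.~Pesant.
\newblock A regular language membership constraint for finite sequences of variables.
\newblock In {\em CP}, pages 482--495, 2004.

\bibitem{qw}
C.-G. Quimper and T.~Walsh.
\newblock Global grammar constraints.
\newblock In {\em CP}, pages 751--755, 2006.

\bibitem{refut}
Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations.
\newblock arXiv:2612.27091, 2026.

\bibitem{rosenkrantz}
D.~J. Rosenkrantz.
\newblock Matrix equations and normal forms for context-free grammars.
\newblock {\em J. ACM}, 14:501--507, 1967.

\bibitem{safiullin}
A.~N. Safiullin.
\newblock Derivability of admissible rules with simple premises in the Lambek calculus.
\newblock {\em Moscow Univ. Math. Bull.}, 62:168--171, 2007.

\bibitem{sellmann}
M.~Sellmann.
\newblock The theory of grammar constraints.
\newblock In {\em CP}, pages 530--544, 2006.

\bibitem{shamir}
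E.~Shamir.
\newblock A representation theorem for algebraic and context-free power series in noncommuting variables.
\newblock {\em Inf. Control}, 11:239--254, 1967.

\bibitem{valiant}
L.~G. Valiant.
\newblock General context-free recognition in less than cubic time.
\newblock {\em J. Comput. Syst. Sci.}, 10:308--315, 1975.

\end{thebibliography}

\end{document}
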